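\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{enumitem}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\eff}{P(\Y\mid\hat{\X})}
\DeclareMathOperator{\osc}{osc}

\tikzset{
  vtx/.style={circle,draw,inner sep=0.5pt,minimum size=8mm,font=\scriptsize},
  dir/.style={-{Stealth[length=2mm]},thin},
  bid/.style={{Stealth[length=2mm]}-{Stealth[length=2mm]},dashed,thin,gray}
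}

\title{On the infinite tails of the ID algorithm:\\ a phase transition in causal identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a time series with an infinite past, the tail of the ID algorithm (its alternation of
lines 7 and 2) can grow without bound with the window of observation. We show that identifiability
may then depend on the strength of the hidden confounding, and not only on the diagram. We consider
diagrams on the integers whose edges have length at most $L$, and finite-state models with uniformly
positive mechanisms. Such a model has strength at most $\gamma$ if its latent variables change the
probabilities of each mechanism by a factor of at most $e^{\gamma}$. We derive three results. First,
for $0<\gamma\le L^{-3/2}$, an effect is identifiable among the models of strength at most $\gamma$ if
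and only if it has no \emph{finite} hedge. It is then the limit, at an exponential rate, of the ID
formulas of growing windows, even when ID fails on the latent projections onto these windows. Second,
when there is no finite hedge and the nesting of the ratios, measured by a graphical height, stays
bounded, the effect is identifiable at every strength. Third, there are periodic diagrams in which an
effect is identifiable below a finite, positive critical strength and is not identifiable above it,
even among stationary models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a finite causal diagram, whether the effect $\eff$ of an intervention can be recovered from a
positive observational distribution is a matter of graph theory. The ID algorithm
\citep{tianpearl2002,shpitserpearl2006} either returns a formula for the effect or finds an
obstruction, called a \emph{hedge}. The strength of the latent common causes plays no part in this
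verdict. The formula is valid however strong they are, and a hedge rules out exact identification
however weak they are.

\citet{lodato2026} have traced the structure of the formula back to the trajectories of the algorithm.
All its inner summations and ratios are created in a \emph{tail}, where line~7, which keeps one
c-component, alternates with line~2, which sums out the vertices that have ceased to be ancestors of
the outcomes. Their Example~3.5 contains a family of graphs in which every repetition of the tail adds
a level of nested ratios, much as in a continued fraction. This suggests the question of the present
paper: does an infinite tail converge, and if it does, is its limit the causal effect?

Infinite tails occur in very simple time series. Consider the query $P(Z_0\mid\hat Z_{-1})$ in the
\emph{ladder}
\begin{center}
\begin{tikzpicture}[x=1cm,y=1cm]
\node at (-1.1,0.8) {$\cdots$};
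\foreach \i/\t in {0/-3,1/-2,2/-1,3/0}{
  \node[vtx] (h\i) at (2.3*\i,1.6) {$H_{\t}$};
  \node[vtx] (z\i) at (2.3*\i,0) {$Z_{\t}$};
  \draw[dir] (h\i) -- (z\i);}
\foreach \i/\j in {0/1,1/2,2/3}{
  \draw[dir] (z\i) -- (z\j);
  \draw[bid] (h\i) -- (h\j);
  \draw[bid] (h\i) -- (z\j);}
\end{tikzpicture}
\end{center}
whose edges are $H_t\to Z_t$, $Z_{t-1}\to Z_t$, $H_{t-1}\leftrightarrow H_t$ and
$H_{t-1}\leftrightarrow Z_t$. The literature offers two ways of making such a diagram finite. One can
let the process start at a time $-n$, as \citet{jahn2025} do. Then ID succeeds: line~7 discards
$Z_{-n}$, line~2 sums out $H_{-n}$, and the tail proceeds to the right for $n$ repetitions. Or one can
keep the infinite past and take the latent projection onto the times $-n,\dots,0$, as
\citet{gerhardus2023} do. This adds the edge $H_{-n}\leftrightarrow Z_{-n}$, the window becomes a
single c-component, and ID fails for every $n$. The ladder contains an infinite hedge and no finite
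one, and the two reductions give opposite answers.

We study this situation for finite-state models with uniformly positive mechanisms and edges of
bounded length, and find that neither answer is right in general. We measure confounding by a bound on
probability ratios, in the spirit of \citet{rosenbaum1987}, and attach to each query a \emph{critical
strength} $\gamma_c$, below which it is identifiable and above which it is not. In a finite diagram
$\gamma_c$ is $0$ or $\infty$. With an infinite past, $\gamma_c=0$ exactly when there is a finite
hedge, so that infinite hedges are harmless under weak confounding. The direct effects may be strong,
and the mechanisms need not be stationary. In some diagrams with an infinite hedge $\gamma_c=\infty$,
and in others $0<\gamma_c<\infty$. This last case is not a transition of the process itself, which has
a unique law and forgets its past at every strength. It comes from the nested ratios.

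Weak confounding has been used to narrow the bounds on an unidentifiable effect \citep{jiang2023},
whereas here it gives exact identification. The closest work on the propagation of errors concerns
finite diagrams. \citet{schulman2016} showed that identification can have a condition number
exponential in a power of the number of vertices, and \citet{sankararaman2019} gave conditions for
stability in a class of linear models. Our argument for weak confounding is modelled on the uniqueness
argument of \citet{dobrushin1968} for Gibbs measures. We know of no earlier example in which exact
identifiability in a fixed diagram is lost at a positive strength of confounding.

Section~\ref{sec:windows} defines the models and the formulas of their windows.
Section~\ref{sec:errors} follows an error along the tail and proves the criterion for weak confounding.
Section~\ref{sec:height} treats ratios of bounded nesting, and Section~\ref{sec:transition} exhibits
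the transition. The proofs are in Appendix~\ref{app:proofs}.

\section{Windows and their trajectories}
\label{sec:windows}

A \emph{diagram} $G$ has the vertex set $\Z$, directed edges that go from smaller to larger vertices,
and bidirected edges. Every edge joins two vertices at distance at most $L$, the \emph{span}. A time
series with $p$ variables per step and lags at most $\ell$ gives a diagram of span less than
$p(\ell+1)$ which is \emph{periodic}, that is, invariant under the shift by $p$. A finite diagram is
included by adding isolated vertices. A set $T$ is \emph{connected} if it is so through the bidirected
edges of the induced subgraph $G[T]$, and the \emph{c-components} of a set are its maximal connected
subsets.

A \emph{model} of $G$ gives each vertex a finite state space. It has independent latent variables,
with values in arbitrary spaces, and any two children of the same latent variable are joined by a
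bidirected edge. Given its parents and its latent variables $u$, the vertex $v$ takes the value $x_v$
with probability $f_v(x_v\mid x_{\pa(v)},u)$. Throughout, we require that $f_v\ge\delta$ for all $v$,
for some $\delta>0$ that may depend on the model. The \emph{strength} of the model is
\[
  \gamma=\sup_{v,x,u,u'}\ \log\frac{f_v(x_v\mid x_{\pa(v)},u)}{f_v(x_v\mid x_{\pa(v)},u')}
  \ \le\ \log\frac1\delta .
\]
A model of a periodic diagram is \emph{stationary} if it is invariant under the same shift.

For a finite set $T$ and a vertex $v\in T$ we write
\[
  Q[T](x)=\E\prod_{j\in T}f_j(x_j\mid x_{\pa(j)},u),\qquad
  q_v^T=\frac{Q[T\cap(-\infty,v]]}{Q[T\cap(-\infty,v)]},
\]
where the expectation is over the latent variables. We call \emph{factor for $v$} a positive function
of the coordinates up to $v$ that sums to one over $x_v$. The Tian factor $q_v^T$ is one, and
$Q[T]=\prod_{v\in T}q_v^T$. Two identities of \citet{tianpearl2002} follow from the definitions:
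\begin{equation}\label{eq:tian}
  \sum_{x_u}Q[T]=Q[T\setminus\{u\}]\ \ \text{if $u\in T$ has no child in $T$},\qquad
  q_v^T=q_v^K\ \ \text{if $K\ni v$ is a c-component of $T$}.
\end{equation}
A Tian factor depends only weakly on the remote past.

\begin{lemma}\label{lem:local}
Let $T$ and $T'$ be finite sets that contain $v$ and coincide on $[v-iL,v]$, where $i\ge0$. Suppose
that for every $j\in T\cap[v-iL,v]$ the configurations $x$ and $x'$ agree on $j$ and on its parents.
In a model of strength $\gamma$,
\[
  \bigl|\log q_v^T(x)-\log q_v^{T'}(x')\bigr|\le\tfrac12L\gamma^2\,\bigl(\tanh(L\gamma/2)\bigr)^i .
\]
\end{lemma}

A \emph{query} consists of disjoint finite sets $\X$ and $\Y$, which we place in $(-\infty,0]$. The
\emph{windows} are the intervals $W_N=[-N,0]$ that contain them. We write $D$ for the set of the
ancestors of $\Y$ in $G[\Z\setminus\X]$, with $\Y$ included, and $D_N=D\cap W_N$. Once \emph{boundary
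values} have been assigned to the vertices before $-N$, the mechanisms generate the vertices from $-N$
on. The \emph{law} $P$ of the model is the limit of the resulting distributions as $N\to\infty$, and
the \emph{effect} $\eff$ is the corresponding limit with $\X$ held at given values. Finally, we say
that factors $\tilde q_v$, for $v$ in a set $T\subseteq W_N$, are \emph{$(C,\lambda)$-accurate on $T$}
if
\[
  |\log\tilde q_v-\log q_v^T|\le C\lambda^{-(v+N)}\qquad\text{for all $v\in T$ and all values of the
  variables in $W_N$},
\]
so that their errors decrease with the distance from the boundary.

\begin{lemma}[Forgetting]\label{lem:forget}
The following hold in every model, for all boundary values.
\begin{enumerate}[label=(\roman*),nosep]
  \item The limits that define $P$ and $\eff$ exist and do not depend on the boundary values.
  \item The conditionals $P(x_v\mid x_{[-N,v)})$ are $(C,\lambda)$-accurate on $W_N$, for some $C$ and
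    $\lambda>1$ that depend only on $L$ and $\delta$.
  \item If factors $\tilde q_v$ are $(C,\lambda)$-accurate on $D_N$ with $\lambda>1$, then
    \[
      \Bigl|\sum_{x_{D_N\setminus\Y}}\ \prod_{v\in D_N}\tilde q_v-\eff\Bigr|\le C'e^{-cN},
    \]
    where $C'$ and $c>0$ depend only on $C$, $\lambda$, $L$, $\delta$ and the query.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:critical}
A query is \emph{identifiable at strength $\gamma$} if any two models of $G$ of strength at most
$\gamma$ that have the same law have the same effect. Its \emph{critical strength} $\gamma_c$ is the
supremum of the numbers $\gamma>0$ with this property, and is $0$ if there is none.
\end{definition}

For a periodic diagram one may restrict this definition to stationary models. All our results hold
under both conventions, because the proofs of identifiability do not use stationarity and the
counterexamples are stationary.

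We now run ID on the induced subgraph $G[W_N]$, using the order of the integers. By the description of
its trajectories \citep[Theorem~2.4 and Proposition~2.5]{lodato2026}, it has one branch for each
c-component $S$ of $D_N$, and this branch passes through a chain
\begin{equation}\label{eq:chain}
  W_N=K_0\supseteq A_1\supseteq K_1\supseteq A_2\supseteq\dots\supseteq A_m\supseteq K_m=S,
\end{equation}
which we stop at the first $m\ge1$ with $K_m=S$. Here $A_j$ is the set of the ancestors of $S$ in
$G[K_{j-1}]$, reached by line~2, and $K_j$ is the c-component of $A_j$ that contains $S$, reached by
line~7 or, at the exit, by line~6. At each step the distribution argument is a product of factors, one
for each remaining vertex, namely its conditionals given all the preceding vertices. Line~2 sums this
product over $K_{j-1}\setminus A_j$. Lines 6 and 7 keep the factors of $K_j$ and treat the other
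variables as fixed values. The output is
\[
  F_N=\sum_{x_{D_N\setminus\Y}}\ \prod_{v\in D_N}\tilde q_v ,
\]
where $\tilde q_v$ is the last factor for $v$ in the branch of the c-component of $v$. We write
$F_N(P)$ for this formula evaluated on the marginal of $P$ on $W_N$, with arbitrary values for any free
variables outside $\X\cup\Y$. This marginal does not in general come from a model of $G[W_N]$, and
the soundness of ID does not apply to it.

The chain \eqref{eq:chain} fails to reach $S$ exactly when there is a connected set $T$, with
$S\subsetneq T\subseteq W_N$, such that every vertex of $T\setminus S$ has a child in $T$. Indeed, such
a set is contained in every member of the chain, and a chain that stops decreasing stops at such a set.
We call a pair $(S,T)$ of this kind, in any window, a \emph{finite hedge} for the query. Thus there is
no finite hedge if and only if ID succeeds on every $G[W_N]$. For a periodic diagram this can be
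decided on a single window of explicit length \citep{jahn2025}.

\begin{proposition}\label{prop:hedge}
A query with a finite hedge has $\gamma_c=0$.
\end{proposition}

\section{Errors along the tail}
\label{sec:errors}

By Lemma~\ref{lem:forget}(ii), the input of $F_N(P)$ is almost correct except near the boundary. The
difficulty is that the tail may start at the boundary, as it does in the ladder, and carry the error
to the outcomes through a number of repetitions proportional to $N$.

Lines 6 and 7 create no error, since they only discard factors. A line~2 can be performed one vertex at
a time, from the largest down, so that the vertex $u$ that is summed out has no child in the current
set $T$. The factors before $u$ are then unchanged, and the factor for a later vertex $v$ becomes
\begin{equation}\label{eq:update}
  \sum_{x_u}\tilde\pi(x_u)\,\tilde q_v,\qquad\text{where}\quad
  \tilde\pi(x_u)\ \propto\prod_{y\in T,\ u\le y<v}\tilde q_y ,\qquad \sum_{x_u}\tilde\pi(x_u)=1.
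\end{equation}
Averaging does not enlarge the error that $\tilde q_v$ already has. The errors of the earlier factors
enter only through the weights $\tilde\pi$, and they matter only to the extent that $q_v^T$ depends on
$x_u$. Since $u$ has no child in $T$, this dependence is due entirely to confounding. Moreover, each
vertex is summed out at most once. These observations give a bound that does not involve the length of
the tail.

\begin{lemma}[Stability]\label{lem:stable}
There is $\lambda_0>1$, depending only on $L$, with the following property. Consider a model of
strength at most $L^{-3/2}$, and run ID on $G[W_N]$ with any positive distribution whose factors are
$(C,\lambda)$-accurate on $W_N$, where $1\le\lambda\le\lambda_0$. Then the factors computed on each
set of each chain \eqref{eq:chain} are $(10C,\lambda)$-accurate on that set.
\end{lemma}

\begin{theorem}[Weak confounding]\label{thm:weak}
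Let $P$ be the law of a model of $G$ of strength at most $L^{-3/2}$.
\begin{enumerate}[label=(\roman*),nosep]
  \item If ID succeeds on $G[W_N]$, then $|F_N(P)-\eff|\le Ce^{-cN}$, where $C$ and $c>0$ depend only
    on $L$, $\delta$ and the query.
  \item If the query has no finite hedge, every model of $G$ with law $P$, whatever its strength, has
    the effect $\lim_NF_N(P)$.
\end{enumerate}
In particular, for $0<\gamma\le L^{-3/2}$, a query is identifiable at strength $\gamma$ if and only if
it has no finite hedge.
\end{theorem}

In (ii) the model that generated the data need not be weakly confounded. It is enough that some
weakly confounded model of $G$ has the same law, and this is a property of the observed process.
Statement (i) is also informative when a finite hedge exists: if every hedge reaches further back than
$-N$, the effect is determined, among the models of strength at most $L^{-3/2}$ with a given $\delta$,
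up to an error that is exponentially small in $N$.

\begin{example}\label{ex:ladder}
With the order $\dots<H_{t-1}<Z_{t-1}<H_t<Z_t<\cdots$, the ladder has span $3$, and
$e^{3^{-3/2}}>1.21$. If the latent variables change the probabilities of each mechanism by a factor of
at most $1.21$, the effect $P(Z_0\mid\hat Z_{-1})$ is therefore identified. It is the value of the
infinite tail that alternately discards $Z_t$ and sums out $H_t$, from $t=-\infty$ to $t=-1$.
\end{example}

\section{Height}
\label{sec:height}

A long tail need not force deeply nested ratios. For $j<m$, call \emph{discarded} the c-components of
$A_j$ other than $K_j$ in the chain \eqref{eq:chain}. By \eqref{eq:tian}, $Q[A_{j+1}]$ is obtained by
dividing $Q[A_j]$ by the functions $Q[K]$ of its discarded components and summing over
$K_j\setminus A_{j+1}$. The vertices of this last set have no child in $A_{j+1}$, so that they do not
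occur in the later divisors. All the summations can therefore be merged, and
\begin{equation}\label{eq:merged}
  Q[A_m]=\sum_{x_U}\frac{Q[A_1]}{\prod_{K\text{ discarded}}Q[K]},\qquad
  U=\bigcup_{1\le j<m}(K_j\setminus A_{j+1}).
\end{equation}
This is an inverse weighting formula of the kind used by \citet{bhattacharya2022}. Its ratios are
nested only in so far as the weights $Q[K]$ require formulas of the same kind.

The chain \eqref{eq:chain} is defined for any connected set in the place of $S$. For a component $K$
discarded from $A_j$, induction shows that the sets of its chain, up to the $j$-th set of ancestors,
are contained in the corresponding sets for $S$. The chain of $K$ therefore reaches $K$ with an index
at most $j<m$, and the following recursion terminates.

\begin{definition}\label{def:height}
The \emph{height} of $S$ in $W_N$ is $0$ if $m=1$. Otherwise it is one more than the largest height of
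a discarded component.
\end{definition}

\begin{theorem}[Bounded height]\label{thm:height}
Suppose that the query has no finite hedge, and that the heights in $W_N$ of the c-components of $D_N$
are bounded independently of $N$. Then $\gamma_c=\infty$.
\end{theorem}

The reason is that a single summation \eqref{eq:merged}, however many variables it runs over, is the
partition function of a one-dimensional system with exponentially decaying interactions. Such a system
forgets its boundary at every strength, and the argument can be repeated a bounded number of times. In
particular, Proposition~\ref{prop:hedge} and Theorem~\ref{thm:height} give $\gamma_c\in\{0,\infty\}$ in
every finite diagram.

\begin{example}\label{ex:spine}
Take four series, in the order $H_t<Z_t<C_t<Y_t$, with the edges
\begin{gather*}
  H_t\to Z_t\to Y_t,\qquad Z_{t-1}\to C_t\to Y_t,\qquad C_{t-1}\to C_t,\\
  H_{t-1}\leftrightarrow H_t,\qquad H_{t-1}\leftrightarrow Z_t,\qquad
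  H_t\leftrightarrow C_t,\qquad H_t\leftrightarrow Y_t,
\end{gather*}
and the query $P(Y_0\mid\hat Z_0,\hat C_0)$. The latent projection onto the times $-n,\dots,0$ has the
edge $Z_{-n}\leftrightarrow C_{-n}$, which makes the set of the ancestors of $Y_0$ connected, so that
ID fails on it. On an induced window, each summation over $H_t$ with $t<0$ is followed by the
discarding of $\{Z_{t+1}\}$ and $\{C_t\}$, and the tail has unbounded length. However, no vertex joined
to $Z_t$ or to $C_t$ by a bidirected edge is one of its ancestors, so that every discarded component
has height $0$. Hence $\{Y_0\}$ has height at most $1$, and the effect is identifiable at every
strength. In the ladder, by contrast, $\{Z_0\}$ has height $n$ in the window that starts at $H_{-n}$.
\end{example}

\section{The transition}
\label{sec:transition}

One-dimensional systems with short-range interactions have no phase transition, and one might expect
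the bound on the strength in Theorem~\ref{thm:weak} to be an artefact of the proof. The next theorem
shows that the bound cannot be removed, nor made independent of the span.

\begin{theorem}[Phase transition]\label{thm:transition}
For every $\gamma>0$ there are a periodic diagram and a query, with one intervened vertex and one
outcome, such that the query has no finite hedge, and two stationary models of strength at most
$\gamma$ have the same law and different effects. If $L$ is the span of this diagram, then
\[
  L^{-3/2}\le\gamma_c\le\gamma .
\]
\end{theorem}

The diagram is a chain of identical finite blocks, each with a hidden input sign and a hidden output
sign. Biasing the input of a block by $s$ changes its distribution, and the ID formula for the mean of
its output, which is zero in the absence of bias, then takes a value $\varphi(s)$. A stochastic channel
between two signs cannot enlarge a bias, but the formula can, because each of its conditionals is
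normalised separately. We build a block in which the same bias enters $n$ conditionals, so that
$\varphi'(0)$ grows at least like $\sqrt n$. We then attenuate the link between consecutive blocks by
the factor $\tau=s/\varphi(s)$, which is less than one.

The recursion $s\mapsto\tau\varphi(s)$ now has two fixed points, $0$ and $s$. The remaining work is to
show that the second one belongs to a model of the same diagram with exactly the same law. We write
the law as a product of $2\times2$ matrices, and use the familiar fact that a change of basis does not
alter such a product \citep{ito1992}. The inverse function theorem then provides mechanisms that
realise the new matrices. By Theorem~\ref{thm:height}, any example of this kind must have unbounded
height.

\section{Conclusion}
\label{sec:concl}

We asked whether an infinite tail of the ID algorithm converges to the causal effect, for finite-state
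models with uniformly positive mechanisms and edges of length at most $L$. It does so whenever the
strength of the confounding is at most $L^{-3/2}$, and finite hedges are then the only obstructions to
identification (Theorem~\ref{thm:weak}). Without finite hedges, the effect remains identifiable at
every strength if the height is bounded (Theorem~\ref{thm:height}). When the height is unbounded,
identifiability can be lost at a finite, positive strength (Theorem~\ref{thm:transition}). The nesting
of the ratios, which in a finite diagram affects only the form of the answer, can thus decide whether
there is an answer when the past is infinite.

We have not characterised the diagrams for which $\gamma_c$ is finite, and we do not know whether the
ladder is one of them. Nor do we claim that the exponent $3/2$ is optimal.

\appendix

\section{Proofs}
\label{app:proofs}

We use three known tools. We write $\osc g=\sup g-\inf g$.

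\emph{Contraction} \citep{birkhoff1957}. Let a positive kernel $k$ satisfy
$k(u,w)k(u',w')\le e^{\Delta}k(u,w')k(u',w)$ for all arguments, and let
$K\phi(w)=\int k(u,w)\phi(u)\,d\mu(u)$. Then, for positive functions $\phi$ and $\phi'$,
\begin{equation}\label{eq:birk}
  \osc\log(K\phi/K\phi')\le\tanh(\Delta/4)\,\osc\log(\phi/\phi').
\end{equation}
When $w$ takes two values, with $k(\cdot,1)=g$ and $k(\cdot,2)=1$, this gives
\begin{equation}\label{eq:mean}
  \Bigl|\log\frac{\int\phi g\,d\mu}{\int\phi\,d\mu}-\log\frac{\int\phi'g\,d\mu}{\int\phi'\,d\mu}\Bigr|
  \le\tfrac14\,\osc(\log g)\,\osc\log(\phi/\phi').
\end{equation}
The use of \eqref{eq:birk} in Lemma~\ref{lem:local} is standard in filtering \citep{atar1997}.

\emph{Uniqueness} \citep[Section~8.3]{georgii2011}. Consider finite-state variables indexed by a subset
of $\Z$, and a consistent family of conditional distributions for the variables in each finite set
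given the others. Suppose that, for intervals, these conditional probabilities change by at most a
constant factor, independent of the interval, when the conditioning configuration is changed. Then at
most one probability measure has these conditional distributions.

\emph{Parity devices.} This construction is a form of the parity argument of
\citet{shpitserpearl2006}, and follows the perturbations of \citet{evans2018}. Take a tree of
bidirected edges on a finite set $B$, and for each $v\in B$ a function $h_v(x_v,x_{\pa(v)})$ that sums
to zero over $x_v$. Put a new independent uniform sign on each edge of the tree, and add to $f_v$ the
product of $h_v$ and of the signs of the edges at $v$. For small $h_v$ the result is again a model. In
the expansion of $Q[T]$, a nonempty proper subset of $B$ leaves some sign unpaired and contributes
nothing. Hence
\begin{equation}\label{eq:device}
  Q[T]\ \text{ increases by }\ Q[T\setminus B]\prod_{v\in B}h_v\ \text{ if $B\subseteq T$, and is
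  unchanged otherwise.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $g_j=f_j(x_j\mid x_{\pa(j)},\cdot)$ for $j\in T$, and $g_j=1$ otherwise. For $l\ge0$, let $U_l$
consist of the latent variables that have one child smaller than $v-lL$ and another at least $v-lL$.
Two children of a latent variable are at distance at most $L$, so that the sets $U_l$ are disjoint. Put
\[
  \phi_l(U_l)=\E\Bigl[\prod_{j<v-lL}g_j\Bigm|U_l\Bigr],\qquad
  k_l(U_{l+1},U_l)=\E\Bigl[\prod_{v-(l+1)L\le j<v-lL}g_j\Bigm|U_{l+1},U_l\Bigr].
\]
By the independence of the latent variables, $\phi_l$ is the integral of $k_l\phi_{l+1}$ over
$U_{l+1}$, and $q_v^T(x)=\E[\phi_0\bar g]/\E[\phi_0]$ with $\bar g=\E[g_v\mid U_0]$. We have
$\osc\log\bar g\le\gamma$ and $\osc\log k_l\le L\gamma$, and therefore $\osc\log\phi_l\le L\gamma$.

Define $\phi_l'$ in the same way from $T'$ and $x'$. By hypothesis $\bar g$ and $k_0,\dots,k_{i-1}$ are
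the same in the two cases. We start from $\osc\log(\phi_i/\phi_i')\le2L\gamma$, apply \eqref{eq:birk}
$i$ times with $\Delta=2L\gamma$, and conclude by \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
(i) Fix all the latent variables, and couple, vertex by vertex, two runs of the mechanisms that start
at a position $k$ from different boundary values. At each vertex they can be made to agree with
probability at least $\delta$, and with probability one if they agree on its parents. After $L$
consecutive agreements they agree for ever. They therefore agree from $k+jL$ on, except with
probability $(1-\delta^L)^j$, and the same holds when $\X$ is held fixed. A run that starts before $k$
is, given the latent variables and its values before $k$, a run that starts at $k$. The distributions
of any finite set of vertices thus form a Cauchy sequence, which converges exponentially fast to a
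limit that does not depend on the boundary values.

(ii) The conditional $P(x_v\mid x_{[-N,v)})$ is the limit, as $M\to\infty$, of averages of
$q_v^{W_M}(x')$ over configurations $x'$ that agree with $x$ on $[-N,v]$. For $v\ge-N+L$,
Lemma~\ref{lem:local} compares each of these with $q_v^{W_N}(x)$, with $i=\lfloor(v+N)/L\rfloor-1$. For
the first $L$ vertices, both conditionals lie between $\delta$ and $1$. Since
$\gamma\le\log(1/\delta)$, the constants depend only on $L$ and $\delta$.

(iii) Let $k=-\lfloor N/2\rfloor$. Both quantities in the statement are probabilities, so we may assume
that $N$ is large enough for $\Y$ to lie after $k+L$. Replacing $\tilde q_v$ by $q_v^{D_N}$ for all
$v\ge k$ changes the sum by a factor $\exp(O(\lambda^{-N/2}))$. The result is an average, over the
values of $D_N\cap(-\infty,k)$, of the conditional distribution of $\Y$ given these values under
$Q[D_N]$. Every parent of $D_N$ in the window lies in $D_N\cup\X$, so that $Q[D_N]$ is the distribution
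of $D_N$ in the run from $-N$ with $\X$ held fixed.

Condition also on the latent variables that have a child before $k$. The remaining latent variables
keep their original distribution, and they are the only ones used from $k+L$ on. By the coupling of
(i), the conditional distribution of $\Y$ is exponentially close to its distribution in a run that
starts at $k+L$, and hence to $\eff$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
Let $(S,T)$ be a hedge in $W_N$. Then $T$ meets $\X$, since otherwise $T$ would be a connected subset of
$D_N$ larger than its c-component $S$. Start from independent uniform signs $x_v$, and let
$\chi=\prod_{v\in S}x_v$. For the first model, add a parity device on $S$ with $h_v$ proportional to
$x_v$. For the second, assign to each vertex of $T\setminus S$ one of its children in $T$, and add a
device on $T$ with $h_v$ proportional to the product of $x_v$ and of the $x_j$ to which $v$ has been
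assigned. In both cases $\prod_vh_v$ is proportional to $\chi$. The constants can be chosen arbitrarily
small and such that, by \eqref{eq:device}, both laws have the density $1+\epsilon\chi$ with respect to
the uniform one, with $\epsilon>0$. When $\X$ is held fixed, $\chi$ has mean $\epsilon$ in the first
model, because $S$ avoids $\X$, and mean $0$ in the second, because $T$ meets $\X$.

To carry $\chi$ to the outcomes, assign to each vertex of $D_N\setminus\Y$ a child in $D_N$, and give
each $v\in D_N$ a second coordinate $x'_v$. This is the product of a private sign of mean $1/2$, of the
$x_j'$ to which $v$ has now been assigned, and of $x_v$ if $v\in S$. These mechanisms are the same in
the two models and involve no latent variable, so the laws remain equal and the strengths are
unchanged. Given the first coordinates, $\prod_{v\in\Y}x_v'$ has mean $2^{-|D_N|}\chi$, and the effects
therefore differ.

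If $G$ has period $p$, take an independent copy of the construction on every translate of $W_N$ by a
multiple of $p$, and let each vertex carry its coordinates from all the copies that contain it. The two
models become stationary, and their strengths are multiplied by at most $N+1$. The laws are equal, and
the effects differ in the coordinates of the original copy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix a branch, and perform its summations one vertex at a time, as in \eqref{eq:update}. That formula is
correct because the new factor for $v$ is the ratio of the sums over $x_u$ of
$\prod_{u\le y\le v}\tilde q_y$ and of $\prod_{u\le y<v}\tilde q_y$, and these ratios telescope. By
\eqref{eq:tian}, every step applied to the exact factors $q_v^T$ gives the exact factors of the new
set. When the current set is $T$, call $\sup|\log\tilde q_v-\log q_v^T|$ the error of $v$. Let $E_v$ be
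its largest value over the steps at which $v$ is present, with $E_v=0$ for $v<-N$. Discarding factors
does not change the errors of the others.

Suppose that $u=v-k$ is summed out, with $k\ge1$. Since $u$ has no child in $T$, Lemma~\ref{lem:local}
applies to two configurations that differ only at $u$, with $i=\lfloor(k-1)/L\rfloor$. For
$\gamma\le L^{-3/2}$ we have $\tanh(L\gamma/2)\le\tanh(1/2)<0.47$, so that the oscillation of
$\log q_v^T$ in $x_u$ is at most
\[
  c_k=\frac1{2L^2}\,(0.47)^{\lfloor(k-1)/L\rfloor}.
\]
In \eqref{eq:update}, first replace $\tilde q_v$ by $q_v^T$, which changes the logarithm by at most the
current error of $v$. Then replace $\tilde\pi$ by the exact weights $\pi$. As
$\osc\log(\tilde\pi/\pi)\le2\sum_{u\le y<v}E_y$, inequality \eqref{eq:mean} bounds the second change by
$\frac12c_k\sum_{u\le y<v}E_y$. Each $u$ is summed out at most once, and therefore
\begin{equation}\label{eq:renewal}
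  E_v\le C\lambda^{-(v+N)}+\sum_{j\ge1}d_j\,E_{v-j},\qquad d_j=\frac12\sum_{k\ge j}c_k .
\end{equation}
Grouping the indices $k$ by the value of $i$, we find
\[
  \sum_{j\ge1}d_j=\frac12\sum_{k\ge1}k\,c_k\le\frac14\sum_{i\ge0}(i+1)(0.47)^i
  =\frac1{4\,(0.53)^2}<0.9 .
\]
The $d_j$ decrease geometrically, so that $\sum_jd_j\lambda_0^j\le0.9$ for some $\lambda_0>1$ that
depends only on $L$. If $E_y\le10C\lambda^{-(y+N)}$ for all $y<v$, then \eqref{eq:renewal} gives
$E_v\le(1+9)\,C\lambda^{-(v+N)}$, and the lemma follows by induction on $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
(i) By Lemma~\ref{lem:forget}(ii), the input factors are $(C,\lambda)$-accurate for some $\lambda>1$,
which we may decrease so that $\lambda\le\lambda_0$. For $v$ in a c-component $S$ of $D_N$ we have
$q_v^S=q_v^{D_N}$. Lemma~\ref{lem:stable} thus shows that the output factors are
$(10C,\lambda)$-accurate on $D_N$, and Lemma~\ref{lem:forget}(iii) gives the bound.

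(ii) Let primes refer to a second model with law $P$, and run ID on the distribution $Q'[W_N]$. By
Lemma~\ref{lem:forget}(ii), applied to both models, its factors are $(C,\lambda)$-accurate with respect
to the first model, for some $C$ and $1<\lambda\le\lambda_0$ that do not depend on $N$. As in (i), the
output converges to the effect of the first model. By \eqref{eq:tian}, the output factors are exactly
the Tian factors of $D_N$ in the second model, so that by Lemma~\ref{lem:forget}(iii) the output also
converges to the effect of the second model. The two effects are equal, and by (i) they equal
$\lim_NF_N(P)$.

The last statement follows from (ii) and Proposition~\ref{prop:hedge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
Fix two models with the same law, and let primes refer to the second. We regard all functions as
functions of the whole configuration, boundary values included. By Lemma~\ref{lem:local} and
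positivity, there are $C$ and $\lambda>1$ such that every Tian factor $q$ for $v$, in either model,
satisfies
\begin{equation}\label{eq:decay}
  |\log q(x)-\log q(x')|\le C\lambda^{-k}\qquad\text{whenever $k\ge0$ and $x,x'$ agree on $(v-k,v]$.}
\end{equation}
A \emph{local product} is a finite product of Tian factors and inverses of Tian factors, with at most
two of them for each vertex. For sequences of positive functions, indexed by any infinite set of values
of $N$, we write $\Psi_N\approx\Psi_N'$ if, for each fixed $j$, the oscillation of
$\log(\Psi_N/\Psi_N')$ in $x_j$ tends to zero uniformly in the other coordinates. We need three facts.

(a) \emph{If $\Psi_N$ and $\Psi'_N$ are corresponding local products of the two models and, for each
fixed $v$, the logarithms of their corresponding factors for $v$ differ by $o(1)$ uniformly, then
$\Psi_N\approx\Psi_N'$.} The factors for $v<j$ do not involve $x_j$. Those for $v\ge j$ contribute
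$O(\lambda^{-(v-j)})$ to the oscillation by \eqref{eq:decay}, and dominated convergence applies.

(b) \emph{If $\Psi_N\approx\Psi_N'$ are local products and the $U_N$ are finite sets, then
$\sum_{x_{U_N}}\Psi_N\approx\sum_{x_{U_N}}\Psi_N'$.} For a vertex $i$ and a state $\sigma$, let
$R_N^{i,\sigma}(x)$ be the factor by which $\Psi_N(x)$ changes when $x_i$ is set to $\sigma$. By
\eqref{eq:decay}, the logarithms of these functions are uniformly bounded and, for fixed $i$,
equicontinuous in the product topology. Given a configuration $x^N$, let $\mu_N$ be the probability
measure proportional to $\Psi_N$ on the configurations that agree with $x^N$ outside $U_N$. For
$j\notin U_N$, setting $x^N_j$ to $\sigma$ multiplies $\sum_{x_{U_N}}\Psi_N$ by
$\int R_N^{j,\sigma}d\mu_N$. If (b) failed, there would therefore be $j$, $\sigma$ and configurations
$x^N$ for which, along a subsequence, this integral stays away from its primed counterpart.

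Pass to a further subsequence along which $x^N$ converges, $U_N$ converges pointwise to a set $U$, all
the functions $R_N^{i,\sigma}$ converge uniformly, and $\mu_N$ and $\mu_N'$ converge weakly to $\mu$ and
$\mu'$. The primed ratios have the same limits, because $\Psi_N\approx\Psi_N'$. The conditional
distributions on a finite subset of $U$ are continuous functions of these ratios, so they converge
uniformly, and $\mu$ and $\mu'$ have the same conditional distributions on finite subsets of $U$.
Outside $U$ both are concentrated on the same configuration.

Consider the conditional distribution on $U\cap[l,r]$. The factors for $v<l$ play no role in it. By
\eqref{eq:decay}, the logarithm of a factor for $v\in[l,r]$ depends on the configuration outside
$[l,r]$ by $O(\lambda^{-(v-l)})$, and that of a factor for $v>r$ depends on the configuration inside by
$O(\lambda^{-(v-r)})$. Changing the conditioning configuration thus changes the conditional
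probabilities by a bounded factor, uniformly in $l$, $r$ and $N$. The uniqueness theorem gives
$\mu=\mu'$, so that the two integrals have the same limit, a contradiction.

(c) \emph{If $Q[T_N]\approx Q'[T_N]$ and $v\in T_N$, the logarithms of the two Tian factors of $T_N$ for
$v$ differ by $o(1)$ uniformly.} By (b), the relation $\approx$ survives the summation over the
vertices of $T_N$ after $v$, and the Tian factor is obtained from this sum by normalising in $x_v$.

We now show, by induction on $h$, that $Q[S_N]\approx Q'[S_N]$ for every sequence of sets $S_N$ of height
at most $h$ in $W_N$. Lemma~\ref{lem:forget}(ii) and (a) give $Q[W_N]\approx Q'[W_N]$. Then (b) gives
$Q[A_1]\approx Q'[A_1]$, where the sets of the chain of $S_N$ depend on $N$. The discarded components
are disjoint and have height less than $h$, and there are none if $h=0$. For each fixed $v$, apply (c)
to $A_1$, and apply the induction hypothesis and (c) to the discarded component that contains $v$,
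along the values of $N$ for which there is one. By (a), the summands of \eqref{eq:merged} in the two
models are related by $\approx$, and (b) gives $Q[A_m]\approx Q'[A_m]$. The Tian factors of $S_N$ are
among those of $A_m$, so that (c) and (a) complete the induction.

Fix $v\in D$, and apply this result and (c) to the c-component of $v$ in $D_M$. The logarithms of the
two Tian factors of $D_M$ for $v$ differ by $o(1)$ as $M\to\infty$. In each model,
Lemma~\ref{lem:local} shows that replacing $D_M$ by $D_N$, for $M>N\ge-v$, changes this logarithm by an
amount exponentially small in $v+N$. The Tian factors of $D_N$ in the second model are therefore
$(C',\lambda')$-accurate with respect to the first, for some $C'$ and $\lambda'>1$ that do not depend
on $N$. Lemma~\ref{lem:forget}(iii), applied to both models, shows that the effects are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
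The lower bound on $\gamma_c$ follows from Theorem~\ref{thm:weak}, so we only have to construct the
example. Fix $0<\beta<1/2$ with $\log\frac{1+2\beta}{1-2\beta}<\gamma$.

\emph{Step 1: a block.} For integers $n$ and $k$ to be chosen, consider the vertices
\[
  H_1<Z_{11}<\dots<Z_{1k}<H_2<\dots<H_n<Z_{n1}<\dots<Z_{nk}<b,
\]
and one further vertex $a$ with neither parents nor children. Each $Z$ has all the preceding vertices
as parents, and each $H$, as well as $b$, has the preceding $Z$'s as parents. Bidirected edges join any
two of $H_1,\dots,H_n,b$, and join $a$ to every $H$ and every $Z$. All variables are signs, except that
$H_i=(V_i,R_{i1},\dots,R_{ik})$ is a vector of signs. We write $w=(h,z)$ for the values of the $H$'s and
the $Z$'s, and $w_{<i}$ for those that precede $H_i$.

The latent variables are independent uniform signs $\omega$, $\alpha_i$ and $\zeta_{ij}$. Let $I$ be
the first index $i$ with $k^{-1}\sum_j\zeta_{ij}>-\beta/3$, and put $\alpha_I=0$ if there is none. The
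$R_{ij}$ are uniform and independent. With $r=(2n)^{-1/2}$, which we take to be at most $\beta$, the
other signs have the conditional means
\begin{equation}\label{eq:means}
  V_i:\ r\omega+\beta\alpha_i,\qquad
  Z_{ij}:\ \bigl(\tfrac12+\beta\zeta_{ij}\bigr)R_{ij},\qquad
  b:\ \beta\omega,\qquad
  a:\ \tfrac12\alpha_I .
\end{equation}
The mechanisms of the vertices other than $a$ have strength less than $\gamma$. Let $J$ be the joint
distribution of $(a,w,b)$. For any positive distribution $\tilde J$ of these variables, define
\[
  \Phi_z(\tilde J)=\sum_h\ \prod_{i=1}^n\tilde J(h_i\mid w_{<i})\ \E_{\tilde J}[b\mid w].
\]
This is the g-formula of \citet{robins1986}. Once $a$ has been summed out, each $Z$ is a c-component by
itself. By \eqref{eq:tian}, if $\tilde J$ comes from a model of the block, $\Phi_z(\tilde J)$ is
therefore the mean of $b$ under $Q[\{b\}]$, with its parents at the values $z$.

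Since $a$ has mean zero, $(1+sa)J$ is a distribution for $|s|<1$. Put
$\varphi(s)=\Phi_z\bigl((1+sa)J\bigr)$, so that $\varphi(0)=0$. This function does not depend on $z$,
because $J$ is invariant under changing the signs of $R_{ij}$ and $Z_{ij}$ together.

\emph{Step 2: $\varphi'(0)>1$ for suitable $n$ and $k$.} Let $\E_z$ denote the expectation over $h$ with
the weights $\prod_iJ(h_i\mid w_{<i})$. Under it, $V=(V_1,\dots,V_n)$ has the same distribution as under
$J$, and the $R_{ij}$ are uniform and independent of one another and of $V$. Differentiation gives
\[
  \varphi'(0)=\sum_{i=1}^n\E_z\bigl[\Delta_i\,\E[b\mid w]\bigr]+\E_z\bigl[\operatorname{Cov}(a,b\mid w)\bigr],
  \qquad \Delta_i=\E[a\mid w_{<i},h_i]-\E[a\mid w_{<i}],
\]
where the last term is at least $-1$ and $\E[b\mid w]=\beta\,\E[\omega\mid V]$. The families
$(\zeta,R,Z)$ and $(\omega,\alpha,V)$ are independent, so that
\[
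  \Delta_i=\frac12\sum_l\Pr(I=l\mid w_{<i})\bigl(\E[\alpha_l\mid V_{\le i}]-\E[\alpha_l\mid V_{<i}]\bigr).
\]
Given $w_{<i}$, the signs $\zeta_{lj}$ are independent. For $l\ge i$ they have mean zero. For $l<i$ they
have mean $2\beta/3$ if $Z_{lj}=R_{lj}$ and mean $-2\beta$ otherwise. Under $\E_z$ these two cases are
equally likely, independently for different $(l,j)$, which gives the overall mean $-2\beta/3$. By the
law of large numbers, $\E_z\Pr(I=i\mid w_{<i})\to1$ as $k\to\infty$ with $n$ fixed. Since
$\E[\alpha_i\mid V_{<i}]=0$, we obtain
\[
  \liminf_{k\to\infty}\varphi'(0)\ge
  \frac\beta2\sum_{i=1}^n\E\bigl[\omega\,\E[\alpha_i\mid V_{\le i}]\bigr]-1 .
\]
Let $m_i=\E[\omega\mid V_{\le i}]$, with $m_0=0$, and abbreviate $m=m_{i-1}$. Bayes' rule gives
\[
  m_i=\frac{m+rV_i}{1+rV_im},\qquad \E[\alpha_i\mid V_{\le i}]=\frac{\beta V_i}{1+rV_im}.
\]
The increment $m_i-m$ of this martingale has the conditional variance
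$r^2(1-m^2)^2/(1-r^2m^2)\le r^2$, so that $\E m^2\le nr^2=1/2$. Consequently
\[
  \E\bigl[\omega\,\E[\alpha_i\mid V_{\le i}]\bigr]
  =\E\sum_{\nu=\pm1}\frac{m+r\nu}2\cdot\frac{\beta\nu}{1+r\nu m}
  =\beta r\,\E\frac{1-m^2}{1-r^2m^2}\ge\frac{\beta r}2 ,
\]
and $\liminf_k\varphi'(0)\ge\beta^2\sqrt{n/32}-1$. We fix $n$, and then $k$, so that $\varphi'(0)>1$.

\emph{Step 3: realising the nearby distributions.} Multiply all the means \eqref{eq:means} by a factor
$\eta\in[0,1]$. This preserves the symmetry of Step~1 and does not increase the strength. A
\emph{character} $\chi$ is a nonempty product of distinct sign coordinates of $(a,w,b)$. Write
$\chi=\prod_v\chi_v$, where $\chi_v$ involves only the vertex $v$, and let $\Sigma$ be the set of the
vertices with $\chi_v\ne1$. To each character we attach a parity device on a set $B$, with functions
$h_v$ whose product is $\chi$. We take $h_v=\chi_v$ unless stated otherwise.
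\begin{itemize}[nosep]
  \item If $a\notin\Sigma$ and the last vertex $v$ of $\Sigma$ is a $Z$, take $B=\{v\}$ and $h_v=\chi$.
  \item If $a\notin\Sigma$ and the last vertex $v$ is an $H$ or $b$, let $B$ be $\Sigma$ without its
    $Z$'s, with the star centred at $v$. Let $h_v$ be $\chi_v$ times the factors of $\chi$ at the $Z$'s.
  \item If $a\in\Sigma$ and $b\notin\Sigma$, take $B=\Sigma$, with the star centred at $a$.
  \item If $a,b\in\Sigma$, take $B=\Sigma\cup\{H_1,Z_{11}\}$. Join $b$ to $H_1$, and $a$ to every vertex
    of $B\setminus\{a,b\}$. Put $h_{H_1}=V_1$, $h_{Z_{11}}=Z_{11}V_1\chi_{H_1}$ and
    $h_b=b\,Z_{11}\chi_{Z_{11}}$.
\end{itemize}
In each case $h_v$ involves only $v$ and its parents, and sums to zero over $x_v$. In the device of
$\chi$, multiply one of the functions $h_v$ by a parameter $\epsilon_\chi$ and the others by a small
constant $\kappa>0$, and add all the devices to the model. The resulting distribution $J(\epsilon)$ is
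a polynomial in $\epsilon=(\epsilon_\chi)$. By \eqref{eq:device}, $J(0)=J$, and the derivative in
$\epsilon_\chi$ at $0$ is $\kappa^{|B|-1}\chi\,Q[B^c]$, where $B^c$ is the complement of $B$ in the
block.

For $\eta=0$ the functions $Q[B^c]$ are constant, so these derivatives form a basis of the functions
with sum zero. Their determinant is a polynomial in $\eta$, and it therefore vanishes for only finitely
many $\eta$. We fix $\eta$ outside this finite set, and so close to $1$ that $\varphi'(0)>1$ still
holds. From now on $J$ and $\varphi$ refer to this value. We fix $\kappa$ so small that, for $\epsilon$
near $0$, all mechanisms are positive and those of the vertices other than $a$ have strength less than
$\gamma$. By the inverse function theorem, every distribution $J'$ close enough to $J$ equals
$J(\epsilon)$ for such an $\epsilon$.

Suppose in addition that
\begin{equation}\label{eq:null}
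  \E_{J'}[a]=0\qquad\text{and}\qquad\Phi_z(J')=0\quad\text{for all $z$.}
\end{equation}
Write $\Omega$ for all the latent variables of the block, and $g_a(\Omega)$ and $g_b(z,\Omega)$ for the
conditional means of $a$ and $b$. Conditions \eqref{eq:null} say that $g_a$ and $g_b$ average to zero
over $\Omega$. The only terms that survive this average come from the devices with $B=\{a\}$ or
$B=\{b\}$. Their parameters must then vanish, since characters are linearly independent.

Call \emph{input signs} the $\alpha_i$, together with the sign of one chosen edge at $a$ in each device
that has such an edge. Call \emph{output signs} $\omega$, together with the sign of one chosen edge at
$b$ in each device that has such an edge. Every term of $g_a$ now contains exactly one input sign and no
output sign, and every term of $g_b$ contains exactly one output sign and no input sign. Each latent
variable used by $a$ has exactly one other child, which is an $H$ or a $Z$. The children of every other
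latent variable are among $H_1,\dots,H_n,b$.

\emph{Step 4: the chain of blocks.} The periodic diagram has, for each $t\in\Z$, a copy of the block
without $a$, in which $b$ is renamed $X_t$. We add a directed edge from $X_{t-1}$ to every $H$ and $Z$
of block $t$, and a bidirected edge from every $H$ of block $t-1$ to every $H$ and $Z$ of block $t$. The
outcome is the vertex $H_1$ of block $0$, and the intervened vertex is its only parent $X_{-1}$.

There is no finite hedge. Otherwise, let $t<0$ be the first block that meets its set $T$. The $Z$'s of
block $t$ have bidirected edges only to block $t-1$, so they are not in $T$. The $H$'s of block $t$ have
only these $Z$'s as children, so they are not in $T$. Finally, $X_t$ has bidirected edges only to these
$H$'s, so it is not in $T$ either, a contradiction.

Given $0<\tau<1$ and a block model from Step~3 whose distribution $\tilde J$ satisfies \eqref{eq:null},
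we define a stationary model. Take independent copies $\Omega_t$ of $\Omega$, and draw a hidden sign
$a_t$ with mean $g_a(\Omega_t)$, using one more latent variable. The vertex $X_t$ has the mean
$g_b(z_t,\Omega_t)$. The $H$'s and $Z$'s of block $t$ use their block mechanisms at a modified value
$\hat\Omega_t$ of the latent variables. In $\hat\Omega_t$, every output sign of $\Omega_t$ is multiplied
by $a_{t+1}$, and every input sign is multiplied by an independent sign of mean $\tau X_{t-1}$, drawn
privately by the one vertex of block $t$ that uses it. Only the $H$'s of block $t$ need $a_{t+1}$, so
that this is a model of the diagram. Its mechanisms are averages of block mechanisms over values of the
latent variables. They are therefore uniformly positive, and have strength less than $\gamma$.

Write $\tilde J(a,w,b)=\frac14\sum_{i,j\in\{0,1\}}a^ib^j\tilde J_{ij}(w)$. For given $X_{t-1}$ and
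$a_{t+1}$, the variable $\hat\Omega_t$ is distributed as $\Omega$ and is independent of the private
signs. By the last paragraph of Step~3,
\[
  g_b(z_t,\Omega_t)=a_{t+1}\,g_b(z_t,\hat\Omega_t),\qquad
  \E[g_a(\Omega_t)\mid\hat\Omega_t]=\tau X_{t-1}\,g_a(\hat\Omega_t).
\]
The product of the mechanisms of $a_t$ and of block $t$, averaged over $\Omega_t$, is therefore
\[
  \frac14\sum_{i,j\in\{0,1\}}(\tau a_tX_{t-1})^i\,(a_{t+1}X_t)^j\,\tilde J_{ij}(w_t).
\]
We multiply these expressions for $t=1,\dots,M$ and sum over $a_1,\dots,a_{M+1}$, the last of which is
uniform. With $e=(1,0)^{\top}$, this gives
\begin{equation}\label{eq:product}
  Q[\text{blocks }1,\dots,M]=2^{-M}\,e^{\top}\Theta(w_1)\cdots\Theta(w_M)\,e,\qquad
  \Theta=\begin{pmatrix}\tilde J_{00}&\tilde J_{01}\\ \tau\tilde J_{10}&\tau\tilde J_{11}\end{pmatrix}.
\end{equation}
The matrix $\bar\Theta=\sum_w\Theta(w)$ is upper triangular, with diagonal entries $1$ and
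$\tau\E_{\tilde J}[ab]$, the second of which has modulus less than one. Its powers thus converge to
$e\ell^{\top}$ for some vector $\ell$. Summing out a growing number of earlier blocks, we see that the
law of blocks $1,\dots,M$ is given by \eqref{eq:product} with $\ell^{\top}$ in the place of $e^{\top}$.

\emph{Step 5: the two models.} Take a small $s>0$, and put $\theta=\varphi(s)$ and $\tau=s/\theta$. Since
$\varphi(0)=0$ and $\varphi'(0)>1$, we have $0<\tau<1$. Define $J'$ by
\[
  J'_{00}=J_{00}+sJ_{10},\qquad J'_{01}=J_{01}+sJ_{11}-\theta J'_{00},\qquad
  J'_{10}=J_{10},\qquad J'_{11}=J_{11}-\theta J_{10}.
\]
As $\sum_wJ_{10}=\E_J[a]=0$, the function $J'$ has total mass one and $\E_{J'}[a]=0$, and it tends to
$J$ as $s\to0$. Under $J'$ the variable $w$ has the same distribution as under $(1+sa)J$, and the
conditional mean of $b$ given $w$ is smaller by $\theta$. Hence $\Phi_z(J')=\varphi(s)-\theta=0$ for all
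$z$. For small $s$, Steps 3 and 4 therefore apply to both $J$ and $J'$, and with the same $\tau$ they
give two stationary models of strength less than $\gamma$.

Since $s=\tau\theta$, the matrices of the two models satisfy
\[
  \Theta'(w)=\Lambda^{-1}\Theta(w)\,\Lambda,\qquad
  \Lambda=\begin{pmatrix}1&-\theta\\0&1\end{pmatrix},\qquad \Lambda e=e .
\]
The powers of $\bar\Theta'$ converge to $\Lambda^{-1}e\ell^{\top}\Lambda=e\ell^{\top}\Lambda$, so that
$\ell'^{\top}=\ell^{\top}\Lambda$, and all the matrices $\Lambda$ cancel from the expression of the law.
The two laws are equal. By \eqref{eq:product} with $M=1$, the two effects are the marginals on $H_1$ of
$J_{00}$ and of $J'_{00}$. The means of $V_1$ under them differ by
\[
  s\,\E_J[aV_1]=\tfrac12\,s\,\eta^2\beta\,\Pr(I=1)>0 . \qedhere
\]
\end{proof}

\end{document}
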